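\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\title{The Optimal Refresh Frequency under a Time-Varying Update Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cache must weigh the cost of refreshing its content against the cost of letting that content age. Ling and Mi proved that a unique fixed refresh interval is optimal when updates are Poisson with a constant rate. We let the rate be a stationary ergodic process with finite positive mean, known to the scheduler, and we optimize over all refresh schedules. The age-related cost is assumed continuous, strictly increasing and unbounded. We prove that if the rate has no downward jumps, then for every refresh cost an optimal schedule exists and all optimal schedules have the same long-run frequency. For a linear age-related cost and a periodic rate bounded away from zero, the condition on jumps is also necessary. In contrast to the constant case, the optimal frequency can stay locked over a whole interval of refresh costs. For almost periodic rates we prove that this happens only at rational combinations of the frequencies present in the rate. The existence, uniqueness and locking theorems extend to several content elements that are refreshed together.
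\end{abstract}

\section{Introduction}

Caching servers and Web crawlers hold copies of content that changes at its source without notice. They discover changes only by polling. Each poll consumes bandwidth and server time, and each undiscovered change makes the copy less useful. A refresh schedule has to balance these two costs.

Ling and Mi \cite{LM}, building on the age metric of Cho and Garcia-Molina \cite{CG}, charge $C_r$ for a refresh and $C_a(x)$ for an update that stays undiscovered for a time $x$. If updates are Poisson with constant rate $\lambda$, refreshing at a fixed interval $T$ has long-run mean average cost
\begin{equation}\label{eq:LM}
C(T)=\frac{C_r}{T}+\frac{\lambda}{T}\int_0^T C_a(x)\,dx .
\end{equation}
Their main theorem states that $C(T)$ has a unique minimizer $T^*$ if $C_a'>0$ and $C_a(\infty)=\infty$. They also show that $T^*$ strictly increases with $C_r$, and that independent, identically distributed refresh intervals do no better.

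Many sources have no constant rate. Their activity follows daily and weekly cycles, and it surges and decays with the news. A good schedule then has unequal intervals, and the problem no longer reduces to a function of one variable. It is not clear that an optimal refresh frequency is even well defined: a schedule that refreshes often could tie with one that refreshes seldom but at well-chosen moments.

We study this question for a rate that is known to the scheduler. Our main result, Theorem~\ref{th:main}, gives existence and uniqueness of the optimal frequency, among all schedules and for every $C_r$, when the rate is stationary and ergodic, has finite positive mean, and has no downward jumps. The rate may be unbounded, vanish on intervals and jump upward, and no mixing or smoothness is needed. Theorem~\ref{th:jump} shows that the condition on jumps is exact for linear $C_a$ and periodic rates bounded away from zero. Strict monotonicity in $C_r$ does not survive the generalization. For almost periodic rates, Theorem~\ref{th:label} confines its failure to an explicit countable set of frequencies that does not depend on $C_a$.

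Time-varying Poisson updates were considered by Gal and Eckstein \cite{GE}. Eckstein, Gal and Reiner \cite{EGR} give algorithms for placing a limited number of probes in a finite horizon. Li, Cline and Loguinov \cite{LCL} compute long-run staleness for non-Poisson update and refresh processes. Ferguson and Kleinrock \cite{FK} treat general staleness costs, delays and random refresh costs. Lu, Ren and Liu \cite{LRL} study the related problem in which constant-rate arrivals are seen as they occur. The present paper differs from these in its subject, which is the uniqueness of the long-run optimal frequency when the schedule follows a varying rate.

Mathematically, the closest work is the Aubry--Mather theory of Frenkel--Kontorova chains, with refresh times in the role of atoms. For smooth positive periodic rates, our uniqueness and locking results are counterparts of Aubry's strict convexity theorem \cite{Au,AL} and Mather's differentiability theorem \cite{Ma}, and we claim no new idea in that case. In aperiodic media, minimal and calibrated configurations are constructed in \cite{GGP,GPT}, and resonant equilibria are studied perturbatively in \cite{LSZ}. Theorem~\ref{th:label} is analogous to gap labelling for Schr\"odinger operators \cite{JM} and to the rational dependence of mode-locked forced circle maps \cite{BJ}. To our knowledge, the stationary ergodic theorem, the criterion on jumps and the almost periodic locking theorem are new.

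Several tools are borrowed. The exchange of tails between two chains is classical \cite{AL,AST}. Our continuity argument resembles that of Delyon and Souillard \cite{DS} for the density of states. Moving a chain through many small exchanges is an idea from Mather's work, and the integer $q$ in the proof of Theorem~\ref{th:label} is a version of the coincidence rank \cite{BK}.

{\it Section 2} sets up the model and proves the results for one content element. {\it Section 3} treats several elements refreshed together, and {\it Section 4} concludes.

\section{Mathematical Formulation and Main Results}

We first define the cost of an arbitrary schedule. We then prove existence and uniqueness of the optimal frequency, and finally examine how it depends on the refresh cost.

Given the rate $\lambda(t)$, $t\in\R$, updates form a Poisson process with that intensity. The schedule may depend on the whole path of $\lambda$. We use the following conditions.
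\begin{itemize}
\item[(A)] $C_a:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, and $C_a(\infty)=\infty$.
\item[(B)] $\lambda$ is a nonnegative stationary ergodic process with mean $\bar\lambda\in(0,\infty)$. Its paths are right-continuous with left limits.
\item[(C)] The paths have no downward jumps: $\lambda(t-)\le\lambda(t)$ for all $t$.
\end{itemize}
Conditions (A) and (B) are assumed throughout. A deterministic rate that is periodic, or almost periodic in Bohr's sense, is made stationary and ergodic by giving it a uniformly distributed phase. For such rates, our almost sure statements will hold for every phase.

If $s<t$ are successive refresh times, an update at $u\in(s,t]$ costs $C_a(t-u)$. Given $\lambda$, the mean age-related cost of this cycle is
$$h(s,t)=\int_s^t\lambda(u)\,C_a(t-u)\,du .$$

\begin{definition}
A chain from $s$ to $t$ with $n$ steps is a sequence $s=x_0<\dots<x_n=t$. Its age cost is $\sum_k h(x_k,x_{k+1})$, and its cost is $nC_r$ plus its age cost. The least cost of a chain from $s$ to $t$ is $V(s,t)$, and a chain attaining it is called best. The largest number of steps in a best chain is $m(s,t)$, with $m(s,s)=0$.
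\end{definition}

Best chains exist, since $h$ is continuous, only $n\le 1+h(s,t)/C_r$ need be considered, and repeated points are wasteful. Every segment of a best chain is best.

\begin{definition}
A schedule is a set $S\subset(0,\infty)$ with finitely many points in each bounded interval. Let $J_S(t)$ and $n_S(t)$ be the cost and the number of steps of the chain $\{0,t\}\cup(S\cap(0,t))$. A schedule is optimal if it minimizes the long-run mean average cost $\limsup_{t\to\infty}J_S(t)/t$. Its frequency is $\lim_{t\to\infty}n_S(t)/t$, when the limit exists.
\end{definition}

The value $C_a(0)$ adds $C_a(0)\int_s^t\lambda$ to every chain from $s$ to $t$, so in the proofs we assume $C_a(0)=0$. We write $c=C_a$ and $K=C_r$, and we add the refresh cost as a subscript when it varies.

For $s\le s'\le t'\le t$,
\begin{equation}\label{eq:monge}
h(s,t)+h(s',t')-h(s,t')-h(s',t)=\int_s^{s'}\lambda(u)\,[c(t-u)-c(t'-u)]\,du\ \ge 0 .
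\end{equation}
Taking $s'=t'$ shows that inserting a point never raises the age cost. By Fubini's theorem,
$$h(s,t)=\int_s^t p(s,v)\,dv,\qquad\text{where}\quad p(s,v)=\int_0^{v-s}\lambda(v-x)\,dc(x).$$
The function $p$ is continuous, because $dc$ has no atoms and $\lambda$ is locally bounded with countably many discontinuities.

\begin{lemma}\label{le:first}
If $s<y<t$ are consecutive points of a best chain, then
\begin{equation}\label{eq:ineq}
\lambda(y)\,c(t-y)\le p(s,y)\le\lambda(y-)\,c(t-y).
\end{equation}
Under {\rm (C)}, $\lambda$ is continuous and positive at $y$, and
\begin{equation}\label{eq:EL}
p(s,y)=\lambda(y)\,c(t-y),
\end{equation}
\begin{equation}\label{eq:strict}
p(u,v)>p(y,v)\quad\text{whenever } u<y<v .
\end{equation}
\end{lemma}

\begin{proof}
The right derivative of $h(s,\cdot)+h(\cdot,t)$ at $y$ is nonnegative and the left derivative is nonpositive. This is \eqref{eq:ineq}. Under (C) it forces $\lambda(y-)=\lambda(y)$ and \eqref{eq:EL}.

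If $\lambda(y)=0$, then $p(s,y)=0$. Since $dc$ charges every open interval, $\lambda$ then vanishes on a dense subset of $(s,y)$, and hence on all of it by right continuity. Deleting $y$ would save $K$ at no age cost, a contradiction. So $\lambda$ is positive near $y$, which gives \eqref{eq:strict}.
\end{proof}

\begin{lemma}\label{le:count}
{\rm (a)} For $s<t<u$ we have $|m(s,t)+m(t,u)-m(s,u)|\le1$. Moreover, $m$ does not decrease when its interval is enlarged.

{\rm (b)} Under {\rm (C)}, the numbers of steps of two best chains with the same endpoints differ by at most one.
\end{lemma}

\begin{proof}
Let $x$ and $y$ be chains with $n$ and $n'$ steps. Suppose that $0\le d\le n'-n$, $x_0\le y_d$ and $y_{n+d}\le x_n$. Let $i\ge0$ be the least index with $y_{i+d+1}\le x_{i+1}$. Then $x_i\le y_{i+d}$, so by \eqref{eq:monge} the chains
\begin{equation}\label{eq:swap}
(x_0,\dots,x_i,y_{i+d+1},\dots,y_{n'})\quad\text{and}\quad(y_0,\dots,y_{i+d},x_{i+1},\dots,x_n)
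\end{equation}
together cost no more than $x$ and $y$. They have $n'-d$ and $n+d$ steps. If $x$ and $y$ are best and have the same first point or the same last point, both new chains are therefore best.

(a) Let $x$ and $y$ be best chains with the largest numbers of steps on two nested intervals with a common endpoint, $x$ being on the larger interval. Suppose $n'>n$. Take $d=n'-n$ if the left endpoint is common, and $d=0$ otherwise. Then \eqref{eq:swap} yields a best chain with $n'$ steps on the larger interval, a contradiction. This proves monotonicity.

Now let $x$ be a best chain from $s$ to $u$ with $n=m(s,u)$ steps, and let $x_i\le t<x_{i+1}$. Each segment of $x$ has the largest number of steps among best chains with its endpoints. Monotonicity gives $i\le m(s,t)\le i+1$ and $n-i-1\le m(t,u)\le n-i$. Adding these proves (a).

(b) Suppose that the endpoints agree and $n'\ge n+2$. Take $d=1$. Then $x_i<y_{i+1}$, and both $y_{i+1}$ and $y_{i+2}$ are interior points of $y$. The point $y_{i+2}$ has the same successor in $y$ and in the first chain of \eqref{eq:swap}. By \eqref{eq:EL}, $p(x_i,y_{i+2})=p(y_{i+1},y_{i+2})$. This contradicts \eqref{eq:strict} at the point $y_{i+1}$.
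\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Assume {\rm (A)}, {\rm (B)} and {\rm (C)}. For every $C_r>0$ there are nonrandom numbers $C^*$ and $T^*$ in $(0,\infty)$ with the following properties. Parts {\rm (i)} and {\rm (ii)} hold with probability one, simultaneously for all $C_r$.
\begin{itemize}
\item[\rm(i)] Every schedule has $\liminf J_S(t)/t\ge C^*$, and some schedule has $J_S(t)/t\to C^*$.
\item[\rm(ii)] Every optimal schedule has a frequency, and that frequency is $1/T^*$.
\item[\rm(iii)] For every $L>0$,
$$0\le\frac{E\,V(0,L)}{L}-C^*\le\frac{C_r}{L},\qquad\left|\frac{E\,m(0,L)}{L}-\frac1{T^*}\right|\le\frac1L .$$
\item[\rm(iv)] $C^*$ is a concave, continuously differentiable function of $C_r$ with derivative $1/T^*$. In particular, $T^*$ is continuous and nondecreasing in $C_r$.
\end{itemize}
\end{theorem}

\begin{proof}
{\it The optimal cost.} Concatenating two chains, or inserting a point into one, gives
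\begin{equation}\label{eq:V}
V(s,u)\le V(s,t)+V(t,u)\le V(s,u)+K\qquad(s<t<u).
\end{equation}
As $V\ge K$, it follows that $V$ does not decrease when its interval is enlarged. Cut the line at the points of $r+L\Z$, apply \eqref{eq:V}, and average over $r\in[0,L)$. For $t>L$ we obtain
$$\frac1L\int_0^{t-L}\bigl(V(s,s+L)-K\bigr)\,ds\le V(0,t)\le\frac1L\int_{-L}^{t}V(s,s+L)\,ds .$$
The variable $V(0,L)\le K+h(0,L)$ is integrable. By the ergodic theorem, almost surely all limit points of $V(0,t)/t$ lie between $(EV(0,L)-K)/L$ and $EV(0,L)/L$. Since $L$ is arbitrary, $V(0,t)/t$ converges to a constant $C^*=\Gamma(K)$, which satisfies the first bound in (iii).

The function $\Gamma$ is a limit of concave functions of $K$, so it is concave and continuous. By monotonicity in $K$, convergence for all rational $K$ implies convergence for all $K$. If $\lambda$ is periodic or almost periodic, so is $s\mapsto V(s,s+L)$, and the convergence holds for every phase.

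Every schedule satisfies $J_S(t)\ge V(0,t)$. Let $S$ be the concatenation of best chains on the intervals $[j^2,(j+1)^2]$, $j\ge0$. By \eqref{eq:V}, $J_S(n^2)\le V(0,n^2)+nK$. Since $J_S$ is nondecreasing, $J_S(t)/t\to C^*$. This proves (i).

\step{The derivative of the optimal cost.} Put $a(L)=E\,m_K(0,L)$, which is finite. By Lemma~\ref{le:count}(a) and stationarity, $a$ is nondecreasing and $|a(L+L')-a(L)-a(L')|\le1$. Thus $a+1$ is subadditive, and $\nu(K)=\lim_{L\to\infty} a(L)/L$ exists. From $|a(jL)-ja(L)|\le j-1$ we get
\begin{equation}\label{eq:nu}
|E\,m_K(0,L)-\nu(K)L|\le1\qquad\text{for all }K,L>0 .
\end{equation}

Locally in $K$, the function $V_K(0,L)$ is a minimum of finitely many affine functions, one for each number of steps. Its left derivative is $m_K(0,L)$, and its right derivative is the least number of steps in a best chain. By Lemma~\ref{le:count}(b), the nonincreasing function $K\mapsto m_K(0,L)$ has jumps of size at most one. By dominated convergence the same is true of its mean. Then \eqref{eq:nu} shows that $\nu$ is nonincreasing, with jumps of size at most $3/L$. As $L$ is arbitrary, $\nu$ is continuous. Dividing
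$$EV_{K'}(0,L)-EV_K(0,L)=\int_K^{K'}E\,m_\kappa(0,L)\,d\kappa$$
by $L$ and letting $L\to\infty$ gives $\Gamma'=\nu$.

If $\nu$ vanished somewhere, $\Gamma$ would be bounded. However, $V_K(0,L)-K\ge\min\{h(0,L),K\}$, so the first bound in (iii) gives
$$\lim_{K\to\infty}\Gamma(K)\ge\frac{\bar\lambda}{L}\int_0^Lc(x)\,dx ,$$
and the right side is unbounded in $L$. Hence $\nu>0$. Setting $T^*=1/\nu(K)$ proves (iii) and (iv).

\step{The frequency.} For every schedule and every $\kappa>0$,
\begin{equation}\label{eq:support}
J_S(t)+(\kappa-K)\,n_S(t)\ge V_\kappa(0,t).
\end{equation}
If $S$ is optimal, then $J_S(t)/t\to\Gamma(K)$. So the quotient $(\Gamma(\kappa)-\Gamma(K))/(\kappa-K)$ is a lower bound for $\liminf n_S(t)/t$ when $\kappa>K$, and an upper bound for $\limsup n_S(t)/t$ when $\kappa<K$. Letting $\kappa\to K$ proves (ii).
\end{proof}

The theorem of Ling and Mi is the case of a constant rate.

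\begin{corollary}\label{co:const}
If $\lambda$ is constant, then $T^*$ is the unique minimizer of \eqref{eq:LM}, it satisfies $TC_a(T)-\int_0^TC_a(x)\,dx=C_r/\lambda$, and the fixed interval $T^*$ is optimal among all schedules.
\end{corollary}

\begin{proof}
The function $C(T)$ is continuously differentiable and tends to infinity at $0$ and $\infty$, so it has a minimizer. A step of length $T$ costs $TC(T)\ge T\min C$. Thus every minimizer gives an optimal schedule, and it equals $T^*$ by Theorem~\ref{th:main}(ii). The stated equation is $C'(T)=0$.
\end{proof}

\noindent{\bf Remark 1}: Randomization, and the use of updates found at earlier refreshes, do not help. A polling cache learns nothing between refreshes, so each refresh time is determined at the preceding one, and the conditional mean age-related cost of the cycle is $h$. Given $\lambda$, the mean cost of such a policy is the mean of $J_S(t)$ over a random $S$. Since \eqref{eq:support} can be averaged, parts (i) and (ii) hold for its mean cost and mean number of refreshes. Also, a finite forecast is nearly enough: by \eqref{eq:V}, using best chains on successive blocks of length $L$ costs at most $C^*+C_r/L$ in the long run.

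\medskip
To show that (C) cannot be dropped, and for later use, we need bounds on the steps of a best chain.

\begin{lemma}\label{le:gaps}
Suppose that $\lambda\le\Lambda$ and $\int_s^{s+\ell}\lambda\ge1$ for all $s$. There are constants $0<D_0<D$, depending only on $\Lambda,\ell,c$ and $K$, such that every step of a best chain has length at most $D$, and every step but the last has length at least $D_0$.
\end{lemma}

\begin{proof}
If $t-s\ge2\ell$, inserting $s+\ell$ into the step $(s,t)$ lowers the age cost by at least $c(t-s-\ell)-c(\ell)$. This cannot exceed $K$, which gives $D$. Deleting the right end of a nonfinal step of length $a$ raises the age cost by at most $\Lambda a\,c(2D)$. This must be at least $K$, which gives $D_0$.
\end{proof}

We shall also use the fact that limits of best chains are best when the rates converge locally uniformly. Indeed, a strictly cheaper competitor of the limit would, after its endpoints were adjusted, beat the approximating chains.

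\begin{theorem}\label{th:jump}
Let $C_a(x)=x$, and let $\lambda$ be periodic and right-continuous with left limits, with $\inf\lambda>0$. Then the optimal frequency is unique for every $C_r>0$ if and only if $\lambda$ has no downward jump. If it has one, there are arbitrarily small values of $C_r$ at which two optimal schedules have different frequencies.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{th:main}. Let $P$ be a period, and put the origin at a downward jump, so that $a=\lambda(0-)>b=\lambda(0)>0$. We claim that for small $K$, every best chain on an interval containing $[-P,P]$ passes through $0$.

Suppose that this fails along a sequence $K\to0$. Divide times by $\sqrt K$ and costs by $K$. The refresh cost becomes $1$. The rate becomes $\lambda(\sqrt K\,t)$, which converges locally uniformly to the function $g$ equal to $a$ on $(-\infty,0)$ and to $b$ on $[0,\infty)$. Index the chains so that $x_0<0<x_1$. By Lemma~\ref{le:gaps}, a subsequence converges to a sequence $(x_k)_{k\in\Z}$ with $x_0\le0\le x_1$, all of whose segments are best for $g$.

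Pass to the limit in \eqref{eq:ineq}, where now $p(s,y)$ is the integral of the rate over $(s,y)$. The indices $k\le0$ show that all steps up to $x_1$ have a common length $\ell_-$. The indices $k\ge2$ show that all later steps have a common length $\ell_+$. The index $k=1$ gives
$$b\,\ell_+=a|x_0|+bx_1 .$$
Arbitrarily long segments on the left are best, so $\ell_-$ minimizes $1/\ell+a\ell/2$. Thus $\ell_-=\sqrt{2/a}$, and likewise $\ell_+=\sqrt{2/b}$. Hence $b\ell_+=\sqrt{ab}\,\ell_-$ lies strictly between $b\ell_-$ and $a\ell_-$. Since $|x_0|+x_1=\ell_-$, we conclude that $x_0<0<x_1$.

The cost is therefore smooth under small displacements of finitely many points. Its second derivative in the direction $(\xi_k)$ is
$$\sum_k g(x_k)(\xi_{k+1}-\xi_k)^2-(a-b)\,\xi_1^2 .$$
For $\xi_k=\max\{1-|k-1|/n,\,0\}$ this is at most $2a/n-(a-b)$, which is negative for large $n$. This contradiction proves the claim.

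By periodicity, $V(0,nP)=nV(0,P)$ for all $n$ when $K$ is small. Repeating any best chain on $[0,P]$ then gives an optimal schedule. By Lemma~\ref{le:gaps} in the rescaled units, $m_K(0,P)\to\infty$ as $K\to0$. So the piecewise affine function $K\mapsto V_K(0,P)$ has corners at arbitrarily small $K$. At each corner there are two best chains with different numbers of steps.
\end{proof}

By stationarity, a fixed interval $T$ chosen without regard to the path of $\lambda$ has mean cost \eqref{eq:LM} with $\bar\lambda$ in place of $\lambda$. The next theorem shows that any variation in the rate allows a strictly lower cost.

\begin{theorem}\label{th:worst}
Assume {\rm (A)}, {\rm (B)} and {\rm (C)}, and let $C(T)$ be given by \eqref{eq:LM} with rate $\bar\lambda$. Then $C^*\le\min_TC(T)$, with equality if and only if $\lambda$ is almost surely constant.
\end{theorem}

\begin{proof}
Let $T$ minimize $C$. The chain $(0,T,2T)$ has mean cost $2TC(T)$, so Theorem~\ref{th:main}(iii) gives $C^*\le EV(0,2T)/(2T)\le C(T)$. If equality holds, this chain is almost surely best. By \eqref{eq:EL},
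$$\lambda(T)=\int_0^T\lambda(T-x)\,\mu(dx),\qquad \mu=dc/c(T).$$
Jensen's inequality gives $\sqrt{\lambda(T)}\ge\int\sqrt{\lambda(T-x)}\,\mu(dx)$. The two sides have the same finite mean, so they agree almost surely. Hence $\lambda(T-x)=\lambda(T)$ for $\mu$-almost every $x$. By right continuity $\lambda$ is constant on $[0,T]$, and by stationarity and ergodicity it equals $\bar\lambda$ everywhere. The converse is Corollary~\ref{co:const}.
\end{proof}

We turn to the dependence of $T^*$ on $C_r$. Say that the optimal frequency is {\it locked} at $\nu$ if $1/T^*=\nu$ on an interval of values of $C_r$ of positive length. For a constant rate this never happens \cite{LM}. For a continuous periodic rate, any variation at all produces it.

\begin{theorem}\label{th:lock}
Assume {\rm (A)}, and let $\lambda\ge0$ be continuous, nonconstant and periodic with period $P$. For every integer $j\ge1$, the optimal frequency is locked at $1/(jP)$.
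\end{theorem}

\begin{proof}
Put $T=jP$, $f(s)=h(s,s+T)$, $f_0=\min f$ and $\psi(s)=p(s,s+T)$. Both $f$ and $\psi$ have period $P$, and $\psi$ has mean $\bar\lambda c(T)$. The derivative
$$f'(s)=\int_0^T\bigl(\lambda(s-x)-\lambda(s)\bigr)\,dc(x)$$
is negative at a maximum point $a$ of $\lambda$, so $f(a)>f_0$. Choose $\varepsilon\in(0,T)$ and $\gamma_0>0$ such that $\lambda\ge\gamma_0$ and $f\ge f_0+\gamma_0$ on $[a-2\varepsilon,a+2\varepsilon]$. Let $\phi$ be the indicator of $[a-\varepsilon,a+\varepsilon]+P\Z$, and let $\bar\phi>0$ be its mean.

With oriented integrals, we have for $s<t$
$$h(s,t)=f(s)+\int_s^{t-T}\bigl(\psi(w)+r(w)\bigr)\,dw,\qquad r(w)=\int_T^{T+w-s}\lambda(w+T-x)\,dc(x).$$
Here $(w-s)\,r(w)\ge0$. If $\phi(w)=1$ and $|w-s|\ge\varepsilon$, then
$$|r(w)|\ge\gamma_0\min\{c(T+\varepsilon)-c(T),\ c(T)-c(T-\varepsilon)\}.$$
If $\phi(w)=1$ for some $w$ with $|w-s|<\varepsilon$, then $f(s)\ge f_0+\gamma_0$. Hence there is $\gamma>0$, independent of $s$ and $t$, such that
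$$h(s,t)\ge f_0+\int_s^{t-T}\psi+\gamma\left|\int_s^{t-T}\phi\,\right| .$$

Sum this over a chain from $0$ to $t$ with $n$ steps. By periodicity, the oriented integrals add up to integrals from $0$ to $t-nT$. The cost of the chain is therefore at least
$$\frac{K+f_0}{T}\,t+\frac{K_0-K}{T}\,(t-nT)+\gamma\bar\phi\,|t-nT|-O(1),\qquad K_0=\bar\lambda Tc(T)-f_0 ,$$
with $O(1)$ uniform in the chain. We have $K_0>0$, since $f_0\le\bar\lambda\int_0^Tc$. For $K>0$ with $|K-K_0|<\gamma\bar\phi T$ it follows that $C^*\ge(K+f_0)/T$. This cost is attained by refreshing at intervals $T$ from a minimum point of $f$. By Theorem~\ref{th:main}(ii), $T^*=T$.
\end{proof}

A rate with several incommensurate cycles is almost periodic in Bohr's sense, that is, a uniform limit of trigonometric polynomials. Its {\it frequency module} $\mathcal M$ is the additive group generated by those $\alpha\in\R$ for which $\lambda(t)e^{-2\pi i\alpha t}$ has nonzero mean value. This group is countable. Write $\|\cdot\|$ for the supremum norm, and put
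$$\mathcal T_\beta=\{\tau:\|\lambda(\cdot+\tau)-\lambda\|\le\beta\}.$$
We use the following case of the module containment theorem \cite[Chapter 4]{Fi}:
\begin{equation}\label{eq:module}
\text{if }\ \sup_{\tau\in\mathcal T_\beta}|e^{2\pi i\alpha\tau}-1|\to0\ \text{ as }\beta\to0,\ \text{ then }\alpha\in\mathcal M .
\end{equation}

\begin{theorem}\label{th:label}
Assume {\rm (A)}, and let $\lambda\ge0$ be almost periodic and not identically zero. If the optimal frequency is locked at $\nu$, then $q\nu\in\mathcal M$ for some integer $q\ge1$.
\end{theorem}

\begin{proof}
Suppose that $1/T^*=\nu$ on $[K_1,K_2]$, where $0<K_1<K_2$, and let $K$ be the midpoint. The plan is to find a finite family of schedules that is nearly reproduced when time is shifted by any $\tau\in\mathcal T_\beta$. Counting the refreshes by which the family is displaced will show that $q\nu\tau$ is nearly an integer.

Let $G$ be the uniform closure of the translates of $\lambda$. It is compact, and every orbit of the translation flow is dense in it. Put $\Lambda=\|\lambda\|$. Since $\lambda$ has positive mean value, Lemma~\ref{le:gaps} applies at the cost $K$ to all $g\in G$, with common constants $D_0$ and $D$. Call a set $S=\{x_k:k\in\Z\}$ with $D_0\le x_{k+1}-x_k\le D$ {\it rigid for $g$} if each of its finite segments is best for the rate $g$ under both $K_1$ and $K_2$. Say that sets converge if suitable increasing enumerations converge termwise. Then
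$$X=\{(g,S): g\in G,\ S\text{ is rigid for }g\}$$
is compact and invariant under the flow $(g,S)\mapsto(g(\cdot+t),S-t)$. The flow acts in the same way on tuples $(g,S_1,\dots,S_n)$.

A minimal set is a nonempty closed invariant set with no smaller such subset. We call a point {\it recurrent} if it belongs to a minimal set. We use three standard facts about compact flows \cite{Aus}. Every orbit closure contains a recurrent point. Continuous maps that commute with the flow preserve recurrence. In a minimal set, every point is a limit of translates of any given point along times $t\to+\infty$.

\step{Step 1: $X$ is nonempty.} Define the excess of a chain as the sum, over $K_1$ and $K_2$, of the amounts by which it costs more than a best chain with the same endpoints. A chain on $[0,t]$ that is best under $K$ has excess
$$2V_K(0,t)-V_{K_1}(0,t)-V_{K_2}(0,t)=o(t),$$
because $C^*$ is affine on $[K_1,K_2]$. It has at least $t/D$ steps, and the excesses of nonoverlapping segments add up to at most its own excess. So for each $n$ and large $t$ it has a segment of $2n$ nonfinal steps with excess at most $1/n$. Move the middle point of this segment to $0$ and let $n\to\infty$. A subsequential limit belongs to $X$.

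\step{Step 2: alternation.} Let $(g,S,S')$ be recurrent, with $S\ne S'$ both rigid for $g$. We show that the points of $S$ and $S'$ strictly alternate, and that the two sets are at positive distance.

Call an exchange of the tails of $S$ and $S'$, possibly followed by moving one point, {\it gainful} if it lowers the total cost. A gainful exchange survives small perturbations of $(g,S,S')$. If one existed, recurrence would give a second one far away. Performing both would modify each of $S$ and $S'$ on a bounded interval and lower their total cost, contrary to rigidity. So no exchange is gainful.

Suppose that the sets share a point. As $S\ne S'$, they share a point $y$ whose neighbours $(s,t)$ in $S$ and $(s',t')$ in $S'$ do not both agree. By \eqref{eq:EL} and \eqref{eq:strict}, $t=t'$ would imply $s=s'$, so $t\ne t'$. Exchanging tails at $y$ is free and creates the triple $s,y,t'$. This triple violates \eqref{eq:EL}, since $g(y)>0$, so moving $y$ makes the exchange gainful. Hence $S$ and $S'$ are disjoint.

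If a step of one set lay strictly inside a step of the other, exchanging tails there would be gainful. This follows from \eqref{eq:monge}, because $g$ is positive at the left end of the inner step. So the sets alternate. Finally, by minimality $S\neq S'$ holds throughout the orbit closure of $(g,S,S')$, and therefore so does disjointness. By compactness, the distance is positive.

\step{Step 3: uniform separation.} Fix a minimal set $Y\subset X$. We show that there is $\eta\in(0,D_0]$ such that the distance in Step 2 is at least $\eta$ whenever $(g,S)$ and $(g,S')$ both belong to $Y$.

Consider sequences $x,x'$ that are rigid for the same $g\in G$ and satisfy $x_k\le x'_k\le x_{k+1}$ for all $k$. Let $\rho(\varepsilon)$ be the supremum of $x'_1-x_1$ over all such pairs with $x'_0-x_0\le\varepsilon$. Then $\rho(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise compactness gives a pair with $x_{-1}\le x'_{-1}$, $x_0=x'_0$ and $x_1<x'_1$. But then $p(x_{-1},x_0)\ge p(x'_{-1},x_0)$, and \eqref{eq:EL} yields $x_1\ge x'_1$. Let $\omega$ be the modulus of continuity of $c$ on $[0,2D]$. By \eqref{eq:monge}, if $x'_k-x_k\le\varepsilon$, exchanging the tails after index $k$ raises the total age cost by at most
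\begin{equation}\label{eq:cheap}
\Lambda\,\varepsilon\,\omega(\rho(\varepsilon)).
\end{equation}

Let $(g,S,S')$ be as above, with distance $d$, and let $R$ be its orbit closure. Enumerate the pairs in $R$ so that $x_k<x'_k<x_{k+1}$. After interchanging $S$ and $S'$ if necessary, $d=\inf_k(x'_k-x_k)$ for the given pair. Since $R$ is minimal, every pair in $R$ satisfies
$$\inf_k\,(x'_k-x_k)=\liminf_{k\to+\infty}\,(x'_k-x_k)=d .$$
Both projections of $R$ equal $Y$. So for $N=\lceil D/d\rceil$ we can choose $S^0,\dots,S^N$ successively with $(g,S^{j-1},S^j)\in R$. Passing to a point of its orbit closure, we may assume that $(g,S^0,\dots,S^N)$ is recurrent.

Enumerate these sets so that $x^{j-1}_k<x^j_k<x^{j-1}_{k+1}$. Then $x^N_k\ge x^0_k+Nd\ge x^0_{k+1}$. By Step 2, each $S^j$ equals $S^0$ or alternates with it, so the sign of $x^j_k-x^0_{k+1}$ does not depend on $k$. Let $n$ be the first $j$ for which this difference is nonnegative, so that $2\le n\le N$, and redefine $x^n_k=x^0_{k+1}$. For $1\le j\le n$ we still have $x^{j-1}_k<x^j_k<x^{j-1}_{k+1}$ and $\liminf_{k\to+\infty}(x^j_k-x^{j-1}_k)\le d$.

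Choose indices $k_1<\dots<k_n<l_n<\dots<l_1$ such that $x^j_k-x^{j-1}_k\le2d$ at $k=k_j$ and at $k=l_j$. Exchange the tails of levels $j-1$ and $j$ after each of these two indices. We compare the resulting $n+1$ sequences with the original ones.
\begin{itemize}
\item The sequence that starts on level $j\ge1$ follows level $j-1$ for $k_j<k\le l_j$ and then returns. It has as many steps as before, so its age cost does not fall.
\item The sequence that starts on level $0$ climbs to level $n$, which is the set $S^0$ again, and later descends. The climb replaces a segment of $S^0$ by a chain with one step fewer, so it raises the age cost by at least $K_2$. The descent replaces a later segment by a chain with one step more, so it lowers the age cost by at most $K_1$.
\end{itemize}
There are $2n$ exchanges, and $nd\le2D$. From \eqref{eq:cheap} we obtain
$$K_2-K_1\le 2n\cdot2d\,\Lambda\,\omega(\rho(2d))\le8D\Lambda\,\omega(\rho(2d)).$$
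The right side tends to $0$ with $d$, which gives $\eta$.

\step{Step 4: a maximal family.} Let $q\ge1$ be the largest integer for which there is a recurrent tuple $(g,S_1,\dots,S_q)$ with distinct $S_i$ and all $(g,S_i)\in Y$. By Steps 2 and 3, $q\le D/\eta$. Let $Z=\{z_k\}$ be the union of such a family, in increasing order. Then $\eta\le z_{k+1}-z_k\le D$. By alternation, the $S_i$ are the $q$ {\it strands} $\{z_{r+qk}:k\in\Z\}$, $0\le r<q$. Let $W$ be the orbit closure of $(g,Z)$. It is minimal and projects onto $G$. Each of its elements has $q$ distinct strands, and these belong to $Y$.

Take three elements of $W$ with the same rate. The orbit closure of the tuple of their $3q$ strands contains a recurrent point, which has at most $q$ distinct strands. At that point the three unions coincide. This has the following uniform consequence.
\begin{itemize}
\item[($*$)] For every $\varepsilon>0$ there are $L,\beta>0$ with this property. If three elements of $W$ have rates pairwise within $\beta$, then every open interval of length $L$ contains $q$ consecutive points of each of them, such that corresponding points are pairwise within $\varepsilon$.
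\end{itemize}
Indeed, suppose that there were counterexamples with $L\to\infty$ and $\beta\to0$. Centre their intervals at $0$ and pass to a limit, in which the three rates agree. By the preceding observation, somewhere the three limit sets have $q$ consecutive points that correspond within $\varepsilon/2$. Late counterexamples then have such points within $\varepsilon$ inside their intervals, a contradiction.

\step{Step 5: a well-defined offset.} Write $h_g$ for $h$ with rate $g$, and put $\delta=(K_2-K_1)/4$. Choose $\varepsilon<\eta/2$ so small that, for $g\in G$ and $\eta\le t-s\le D$, moving $s$ and $t$ by at most $\varepsilon$ changes $h_g(s,t)$ by at most $\delta/(4q)$. Take $L$ and $\beta$ from ($*$), and reduce $\beta$ until
$$(L/\eta+1)\,\beta D\,c(D)\le\delta/2 .$$
Let $(g,Z),(g',Z')\in W$ with $\|g-g'\|\le\beta$, and fix increasing enumerations $z,z'$. Call $(i,i')$ a {\it meeting} if $|z_{i+r}-z'_{i'+r}|\le\varepsilon$ for $0\le r<q$. Since $2\varepsilon<\eta$, either index of a meeting determines the other, and meetings are ordered in the same way by both indices. We claim that all meetings have the same offset $i'-i$.

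Let $(i,i')$ and $(j,j')$ be successive meetings, and put $n=j-i$ and $n'=j'-i'$. By ($*$), $n,n'\le L/\eta+1$. If $n<q$, then $z_j$ is within $\varepsilon$ of both $z'_{i'+n}$ and $z'_{j'}$, so $n=n'$. The case $n'<q$ is the same. Assume therefore that $n,n'\ge q$, and put
$$H=\sum_{k=i}^{j-1}h_g(z_k,z_{k+q}),\qquad H'=\sum_{k=i'}^{j'-1}h_{g'}(z'_k,z'_{k+q}).$$
Form $\hat z$ from $z'_{i'},\dots,z'_{j'+q-1}$ by moving its first $q$ and last $q$ points to the corresponding points of $z$. This sequence is still increasing. Let $\hat H$ be the sum $H'$ evaluated at $\hat z$ with rate $g$. Changing the rate alters each of the $n'$ terms by at most $\beta Dc(D)$, and moving the points affects at most $2q$ terms. Hence $|\hat H-H'|\le\delta$.

By recurrence, the stretch $z_i,\dots,z_{j+q-1}$, together with the rate on it, reappears in $(g,Z)$ at $q$ disjoint places, up to translations and arbitrarily small errors. At each place, keep the first $q$ and last $q$ points, and replace the points between them by the translated inner points of $\hat z$. The number of points changes by $q(n'-n)$, a multiple of $q$. So each strand of the new sequence agrees with a single strand of $Z$ outside a bounded interval. By rigidity, the total cost of the strands does not fall under either $\kappa\in\{K_1,K_2\}$. Letting the errors tend to zero gives $q\,[\kappa(n'-n)+\hat H-H]\ge0$, and so
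$$\kappa(n'-n)+H'-H\ge-\delta .$$
Interchanging $z$ and $z'$ shows that the left side is also at most $\delta$. Comparing the two values of $\kappa$ gives $(K_2-K_1)|n'-n|\le2\delta<K_2-K_1$. Hence $n=n'$, which proves the claim.

\step{Step 6: the frequency.} Fix an element $(\lambda,Z)$ of $W$ with rate $\lambda$, and enumerate $Z$ as $(z_k)$. The positive part of each strand is an optimal schedule under $K_1$, since its cost up to time $t$ is at most $V_{K_1}(0,t)+O(1)$. By Theorem~\ref{th:main}(ii), $z_k/k\to1/(q\nu)$ as $k\to+\infty$.

For $\tau\in\mathcal T_\beta$, let $\sigma(\tau)\in\Z$ be the offset of the meetings of $(z_k)$ with $(z_k-\tau)$. By ($*$), every index is within $L/\eta$ of the first index of some meeting. Therefore
$$|z_{k+\sigma(\tau)}-z_k-\tau|\le B\quad\text{for all }k,\qquad\text{where }B=\eta+DL/\eta .$$
Average over $1\le k\le n$ and let $n\to\infty$. The sum telescopes, and we get
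\begin{equation}\label{eq:bounded}
|\sigma(\tau)-q\nu\tau|\le q\nu B\qquad(\tau\in\mathcal T_\beta).
\end{equation}

If $\tau$, $\tau'$ and $\tau+\tau'$ all lie in $\mathcal T_\beta$, then ($*$) gives a simultaneous meeting of $Z$, $Z-\tau$ and $Z-\tau-\tau'$. Hence $\sigma(\tau+\tau')=\sigma(\tau)+\sigma(\tau')$. Now let $N\ge1$ be an integer and $\tau\in\mathcal T_{\beta/N}$. Then $\tau,2\tau,\dots,N\tau\in\mathcal T_\beta$, so $\sigma(N\tau)=N\sigma(\tau)$. Applying \eqref{eq:bounded} to $N\tau$ shows that $q\nu\tau$ is within $q\nu B/N$ of the integer $\sigma(\tau)$. By \eqref{eq:module}, $q\nu\in\mathcal M$.
\end{proof}

\noindent{\bf Remark 2}: For a constant rate $\mathcal M=\{0\}$, so Theorem~\ref{th:label} recovers the strict monotonicity in $C_r$ found in \cite{LM}. Multiplying the rate by a constant has the same effect on $T^*$ as dividing $C_r$ by it, so the strict monotonicity in $\lambda$ is recovered too. No value can be removed from the list in Theorem~\ref{th:label} if one knows only that the frequencies of the rate lie in a group $\mathcal M$. Indeed, for positive $\alpha\in\mathcal M$ and $q\ge1$, the rate $1+\cos2\pi\alpha t$ locks at $\alpha/q$ by Theorem~\ref{th:lock}.

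\section{Synchronizing Several Content Elements}

Suppose that a server holds elements $e_1,\dots,e_M$, and that one refresh of cost $C_r$ synchronizes all of them. This is the uniform allocation policy of \cite{CG,LM}. Element $e_i$ has rate $\lambda_i(t)$ and age-related cost $C_{a,i}$, so
$$h(s,t)=\sum_{i=1}^M\int_s^t\lambda_i(u)\,C_{a,i}(t-u)\,du .$$
With constant rates the elements can be merged into one, as in \cite{LM}. With varying rates this is no longer possible in general, but the proofs above still apply.

\begin{theorem}
Suppose that $(\lambda_1,\dots,\lambda_M)$ is jointly stationary and ergodic, and that each element satisfies {\rm (A)}, {\rm (B)} and {\rm (C)}. Then all conclusions of Theorem~\ref{th:main} hold. If every $\lambda_i$ is almost periodic and the optimal frequency is locked at $\nu$, then a positive integer multiple of $\nu$ belongs to the sum of the frequency modules of the $\lambda_i$.
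\end{theorem}

\begin{proof}
Put $c_i=C_{a,i}-C_{a,i}(0)$, and let $p$ be the sum of the functions $p$ of the elements. Summing over $i$ gives \eqref{eq:monge} with integrand $\sum_i\lambda_i(u)[c_i(t-u)-c_i(t'-u)]$. At an interior point of a best chain, \eqref{eq:ineq} becomes
$$\sum_i\lambda_i(y)\,c_i(t-y)\le p(s,y)\le\sum_i\lambda_i(y-)\,c_i(t-y).$$
By (C), every $\lambda_i$ is continuous at $y$ and both inequalities are equalities. As in Lemma~\ref{le:first}, some $\lambda_i(y)$ is positive, since otherwise $y$ could be deleted.

This has three consequences. Inequality \eqref{eq:strict} holds. Inequality \eqref{eq:monge} is strict when $s<s'=y\le t'<t$. The function $\sum_i\lambda_i(y)c_i(t-y)$, which replaces the right side of \eqref{eq:EL}, is strictly increasing in $t$. These are the only ways in which positivity at $y$ was used. The proofs of Lemma~\ref{le:count} and Theorem~\ref{th:main} therefore apply, with $\sum_i\bar\lambda_ic_i$ in place of $\bar\lambda c$.

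For the second statement, let $G$ be the closure of the translates of the vector of rates in the norm $\sum_i\|g_i\|$, and let $\Lambda=\sum_i\|\lambda_i\|$. In Lemma~\ref{le:gaps}, any one element supplies $D$. In the bound for $D_0$ and in Step 5, replace $c(2D)$ and $c(D)$ by their maxima over $i$. In \eqref{eq:cheap}, take $\omega$ to be a common modulus of continuity of the $c_i$. The proof of Theorem~\ref{th:label} then applies, and \eqref{eq:module} holds for vector-valued functions with the stated module.
\end{proof}

\section{Conclusion}

The existence of a unique optimal refresh frequency does not require a constant update rate or a fixed refresh interval. For a continuous, strictly increasing and unbounded age-related cost, it holds for every known stationary ergodic rate with finite positive mean and no downward jumps. The mean number of refreshes in a best chain of length $L$ determines that frequency to within $1/L$, when ties are broken toward more refreshes. A varying rate also brings two effects that the constant model does not have. Downward jumps can create ties between different frequencies, and cycles in the rate can lock the frequency against changes in the refresh cost.

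Some questions remain open. We proved the necessity of the condition on jumps only for linear age-related cost and periodic rates bounded away from zero. We have not determined which of the permitted locking frequencies occur for a given almost periodic rate. Our results also assume that the rate can be forecast, and they do not cover a rate that must be inferred from the updates themselves.

\end{document}
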